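\documentclass[onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A distribution-free function counting theorem for structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cover's theorem counts the linearly realizable dichotomies of $p$ points in $n$ dimensions exactly, and asks nothing of the points except general position. Its extension to multiplets, due to Rotondo, Cosentino Lagomarsino and Gherardi, is a mean-field theory for isotropically oriented objects. Here we prove an exact counting theorem for convex objects of any shape, placed in $\R^n$ by arbitrary linear maps. The only randomness is the pose, an independent uniform rotation of each object within its own span. The mean number of dichotomies depends on the maps only through the dimensions of the sums of their ranges. In general position it is the average of Cover's number over a randomly reduced dimension. We also prove a converse. For independent objects with any common law, either this formula holds at every finite size for almost all maps, or even the capacity depends on the maps. For laws with finitely many polyhedral values we determine which case occurs. As applications, we show that the mean-field recursion is exact for doublets, correct it for triplets, extend it to nonlinear phase-equivariant features, and obtain Gardner's capacity with margin by counting.
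\end{abstract}

\maketitle

\section{Introduction}

How many ways of labelling a data set can a linear readout express? For points, Cover's answer \cite{cover} has two properties that explain its lasting use. It is exact at finite size, and it is the same for all data in general position. The second property is what allows one to apply it after an arbitrary feature map, knowing nothing about the statistics of the features.

In invariant recognition each input is an extended object, all of whose variants must receive one label. Chung, Lee and Sompolinsky computed the capacity for such objects by the replica method \cite{cls}. Rotondo, Cosentino Lagomarsino and Gherardi \cite{rcg} set out to recover Cover's finite-size count, and proposed a recursion for multiplets of $k$ points. They also asked whether counting could reach classification with a margin, and nonlinear separating surfaces. Their recursion rests on a mean-field step, and it underlies later work on the entropy of structured data \cite{beyond,slt}. Both theories take the objects to be oriented independently and isotropically in the whole input space. Other placements have been studied through replica theory for correlated Gaussian manifolds \cite{wakhloo}.

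Exact counts are known in several special situations.
(a) For points in arbitrary position there are the formulas of Winder and Zaslavsky \cite{winder,zaslavsky}; see \cite{haberle} for recent work on low-dimensional data.
(b) Complete orbits of a group reduce to their centroids \cite{farrell}.
(c) Random walks with symmetric exchangeable steps reduce to reflection arrangements \cite{kvz}.
(d) Cones rotated uniformly in all of $\R^n$ obey the conic kinematic formula \cite{almt,al}, which has recently been applied to neural manifolds \cite{slatton}. Amelunxen showed that this formula survives invertible linear maps applied after the rotations \cite{amelunxen}. The isotropic case of our count follows from (d), and we do not claim that case as new.

Here we let the subspaces spanned by the objects be arbitrary and fixed. They may be strongly correlated or linearly dependent, and each object may be distorted by its own linear map. We average only over the pose of each object within its span. We obtain
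(i) the exact mean number of dichotomies for every such data set (Theorems~\ref{t:balanced} and \ref{t:uniform});
(ii) a closed formula, a recursion and the capacity in general position (Theorem~\ref{t:general}); and
(iii) a converse, by which an ensemble of independent identically distributed objects either obeys this formula or has no distribution-free capacity (Theorem~\ref{t:alternative}). For ensembles with finitely many polyhedral poses we give a necessary and sufficient condition that separates the two cases (Theorem~\ref{t:finite}).

\section{Admissible dichotomies and poses}

A hyperplane through the origin leaves an object on one side exactly when it does so for the cone that the object generates. We therefore call a \emph{shape} any closed convex cone $K\subset\R^k$ that is different from $\{0\}$ and contains no line. For a multiplet, $K$ is the polyhedral cone generated by its points and $k$ is their rank.

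A data set consists of shapes $K_i\subset\R^{k_i}$ and linear maps $M_i:\R^{k_i}\to\R^n$, for $i=1,\dots,p$. We call the maps \emph{embeddings}, although they need not be injective. An admissible dichotomy assigns one label $\sigma_i=\pm1$ to each object. It is \emph{realizable} if some $w\in\R^n$ satisfies
\begin{equation}
\sigma_i\,w\cdot M_iu>0\qquad\text{for all $i$ and all }u\in K_i\setminus\{0\}.
\end{equation}
The embeddings are deterministic. The $K_i$ are independent and random, and the law of $K_i$ is its \emph{ensemble}. We write $C$ for the mean number of realizable dichotomies and $c=C/2^p$ for their mean fraction. Replacing $K_i$ by $-K_i$ does not change the number, so we assume throughout that $K_i$ and $-K_i$ have the same law.

The main example is the \emph{uniform pose}: $K_i=O_iK_i^0$, where $K_i^0$ is a fixed shape and $O_i$ is uniform in the orthogonal group $O(k_i)$. For $k_i=2$ proper rotations give the same count, since a sector has a mirror symmetry. They also do for odd $k_i$, since then $O(k_i)=\pm SO(k_i)$. The ensemble of Ref.~\cite{rcg} is recovered by averaging further over uniformly random isometries $M_i$.

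Put
\begin{equation}
K=K_1\times\dots\times K_p,\qquad M(u_1,\dots,u_p)=\sum_iM_iu_i,\qquad N=\ker M.
\end{equation}
The cone $K$ has a compact convex base. The image of this base under $M$ can be strictly separated from the origin if and only if it does not contain the origin. Since all dichotomies are equally likely to be realizable,
\begin{equation}\label{e:gordan}
c=\Prob\big(K\cap N=\{0\}\big).
\end{equation}

The geometry of a single random shape in $\R^k$ will enter through the numbers
\begin{equation}
\gamma_j=\Prob\big(\text{the shape meets $L$ outside the origin}\big),
\end{equation}
where $L$ is an independent, uniformly random subspace of codimension $j$. They are nonincreasing, with $\gamma_0=1$ and $\gamma_j=0$ for $j\ge k$. They therefore define an integer random variable $\ell\in\{0,\dots,k-1\}$ by
\begin{equation}
\Prob(\ell\ge j)=\gamma_j .
\end{equation}
We call $\ell$ the \emph{loss} of the object. In the notation of Ref.~\cite{rcg}, $\gamma_1=1-\Psi_k$ is the probability that a random hyperplane cuts the multiplet.

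\section{Single points ($k=1$)}

We first put the classical result in a form that can be generalized. For points $x_1,\dots,x_p$ in arbitrary position \cite{winder,zaslavsky},
\begin{equation}\label{e:winder}
C=\sum_{S\subset\{1,\dots,p\}}(-1)^{|S|-\dim\spn\{x_i:\,i\in S\}} .
\end{equation}
In general position this becomes Cover's number
\begin{equation}\label{e:cover}
C^{(1)}_{n,p}=2\sum_{j=0}^{n-1}\binom{p-1}{j},
\end{equation}
which we set to zero for $n\le0$.

Equation~(\ref{e:winder}) can be read as follows. Replace each half-line by a random subspace, either $\{0\}$ or the whole line, with equal probabilities. Then $c$ is the mean of $(-1)^\Delta$, where $\Delta$ is the number of independent linear relations among these subspaces.

The random subspace has a geometric origin. Project a number $g\neq0$ onto a half-line of random sign. The result is the apex or an interior point, with probabilities that do not depend on $g$. This independence is the property that we carry over to extended objects.

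\section{Polytopes (balanced ensembles)}

Let $D\subset\R^k$ be a polyhedral cone, $D^\circ$ its polar cone, and $\Pi_D$ the nearest-point projection onto $D$. For a face $F$, let $N_F=D^\circ\cap F^\perp$ and $R_F=\operatorname{relint}F+N_F$. The sets $R_F$ partition $\R^k$, and $g\in R_F$ exactly when $\Pi_Dg\in\operatorname{relint}F$. In that case we call
\begin{equation}
A(D,g)=\spn F
\end{equation}
the \emph{anchor space}. For a standard Gaussian vector $g$, the numbers $v_j(D)=\Prob(\dim A(D,g)=j)$ are the conic intrinsic volumes.

We use two standard facts \cite{al}. First, given $g\in R_F$, the variable $|\Pi_Dg|^2$ is chi-square with $\dim F$ degrees of freedom. Second, if $D$ contains no line, the Gauss--Bonnet relation states that
\begin{equation}\label{e:gb}
\sum_j(-1)^jv_j(D)=\one\{D=\{0\}\}.
\end{equation}

We call an ensemble of polyhedral shapes \emph{balanced} if the law $\pi$ of its anchor space is the same for Lebesgue-almost every fixed $g$. The definition is modelled on a known property of the chambers of a hyperplane arrangement \cite{ks,kab}. Equivalently, a random shape $D$ is balanced if, for every measurable $h\ge0$,
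\begin{equation}\label{e:bal}
\E\sum_{F\text{ face of }D}\int_{R_F}h(\spn F,y)\,dy=\int\pi(dA)\int_{\R^k} h(A,y)\,dy .
\end{equation}

Suppose that the $K_i$ are balanced, with anchor laws $\pi_i$. Projection onto a product acts factor by factor. Hence $K$ is balanced, and its anchor law $\pi$ is that of $A=A_1\times\dots\times A_p$, with independent $A_i\sim\pi_i$.

The key step is that balance survives a change of metric, even one that couples all the objects. Let $P$ be a positive definite matrix. For a closed convex cone $D$, let $u_P(D,g)$ minimize $\frac12u\cdot Pu-g\cdot u$ over $u\in D$. By the optimality conditions, $u=u_P(K,g)$ lies in $\operatorname{relint}F$ if and only if
\begin{equation}
g=Pu+\xi\qquad\text{with }u\in\operatorname{relint}F,\quad \xi\in N_F,
\end{equation}
and then $u=u_P(\spn F,g)$. For an orthant this is the partition into complementary cones of Ref.~\cite{stw}.

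For a subspace $A$, define a linear map $B_A$ by $B_A(u+\xi)=Pu+\xi$, where $u\in A$ and $\xi\in A^\perp$. It is invertible, because $Pu+\xi=0$ implies $u\cdot Pu=0$. Let $g$ be an independent standard Gaussian vector, with density $\varphi$. For any measurable $h\ge0$,
\begin{align}
\E\,h\big(u_P(K,g)\big)
&=\E\sum_F\int_{R_F}\Big[h\big(u_P(A,B_Ay)\big)\,\varphi(B_Ay)\,|\det B_A|\Big]_{A=\spn F}\,dy\nonumber\\
&=\int\pi(dA)\int h\big(u_P(A,B_Ay)\big)\,\varphi(B_Ay)\,|\det B_A|\,dy\nonumber\\
&=\E\,h\big(u_P(A,g)\big).\label{e:replace}
\end{align}
The first and third equalities are the change of variables $g=B_Ay$. The second is Eq.~(\ref{e:bal}).

Now take $P=I+tM^\top M$. Then $u_P(D,g)$ minimizes $|u-g|^2+t|Mu|^2$ over $D$. Comparison with $u=\Pi_{D\cap N}g$ shows that, as $t\to\infty$, these minimizers stay bounded, and that every limit point lies in $D\cap N$ and is at least as close to $g$ as $\Pi_{D\cap N}g$. So they converge to $\Pi_{D\cap N}g$. By Eq.~(\ref{e:replace}), $\Pi_{K\cap N}g$ and $\Pi_{A\cap N}g$ have the same law.

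Their squared norms are mixtures of chi-square laws. The Laplace transforms $(1+2s)^{-j/2}$ of these laws are linearly independent, so the weights of the two mixtures agree:
\begin{equation}\label{e:weights}
\E\,v_j(K\cap N)=\Prob(\Delta=j),\qquad
\Delta=\dim(A\cap N)=\sum_i\dim A_i-\dim\sum_iM_iA_i .
\end{equation}
Equations~(\ref{e:gordan}), (\ref{e:gb}) and (\ref{e:weights}) give $c=\E(-1)^\Delta$, that is, $1-c=2\Prob(\Delta\text{ odd})$. Since $v_0(\{0\})=1$, we also have $c\le\E\,v_0(K\cap N)=\Prob(\Delta=0)$. We have proved the following.

\begin{theorem}\label{t:balanced}
For independent balanced ensembles of polyhedral shapes and arbitrary embeddings,
\begin{equation}\label{e:main}
C=2^p\,\E(-1)^\Delta,\qquad \Prob(\Delta>0)\le1-c\le2\,\Prob(\Delta>0),
\end{equation}
with $\Delta$ as in Eq.~(\ref{e:weights}).
\end{theorem}

\section{Convex shapes (uniform pose)}

A polyhedral shape in uniform pose, $OK^0$, is balanced. To see this, fix $g\ne0$ and a face $F$ of $K^0$. Replace $O$ by $OO'$, where $O'$ is independent and uniform in $O(\spn F)\times O(F^\perp)$. This changes neither the law of $O$ nor the subspace $O\spn F$. Almost surely, $O^{-1}g$ has a nonzero component in each of $\spn F$ and $F^\perp$ that is not the zero space, and $O'$ makes the directions of these components independent and uniform. Given $O$, the probability that $g\in OO'R_F$ is therefore the Gaussian measure of $R_F$.

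Summing over faces, we find that the anchor space has dimension $J$ with $\Prob(J=j)=v_j(K^0)$, and is uniformly distributed given $J$. This law does not depend on $g$.

To compute $\Delta$ we use Rado's theorem in its defect form \cite{rado}. If one vector is chosen from each of the subspaces $U_1,\dots,U_m$, the largest possible rank of the chosen vectors is
\begin{equation}\label{e:rado}
m-\max_{I\subset\{1,\dots,m\}}\Big(|I|-\dim\sum_{a\in I}U_a\Big).
\end{equation}
This rank is attained outside a proper algebraic set of choices. Now $A_i$ can be generated by $J_i$ independent Gaussian vectors, whose images are nondegenerate Gaussian vectors of $V_i=\operatorname{range}M_i$. Applying Eq.~(\ref{e:rado}) with $J_i$ copies of each $V_i$ gives, almost surely,
\begin{equation}\label{e:hall}
\Delta=\max_{S\subset\{1,\dots,p\}}\Big(\sum_{i\in S}J_i-\dim\sum_{i\in S}V_i\Big),
\end{equation}
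where the empty set contributes $0$.

Next we express $J$ through the loss. Take $p=1$ and let $M_1$ map onto $\R^j$, so that $\Delta=(J-j)_+$. Theorem~\ref{t:balanced} returns the Crofton formula $\gamma_j=2(v_{j+1}+v_{j+3}+\cdots)$. Hence, for $j\ge1$,
\[
2v_j=\gamma_{j-1}-\gamma_{j+1}=\Prob(\ell=j-1)+\Prob(\ell=j).
\]
The case $j=0$ follows by normalization, and so
\begin{equation}\label{e:coin}
J\ \text{has the law of}\ \ell+b,
\end{equation}
where $b$ is an independent fair bit. Averaging over the shape shows that Eq.~(\ref{e:coin}) also holds for $J=\dim A$ in every balanced ensemble.

Finally, every shape is the intersection of a decreasing sequence of polyhedral shapes. By compactness of the unit sphere, a subspace meets such an intersection only at the origin if and only if this is already true for one of its terms. Thus the probability (\ref{e:gordan}) and all the $\gamma_j$ converge along the approximation, and we arrive at the counting theorem for general shapes.

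\begin{theorem}\label{t:uniform}
Let arbitrary shapes, with losses $\ell_i$, be put in independent uniform poses and embedded by arbitrary linear maps with ranges $V_i$. Let $J_i=\ell_i+b_i$, where all the losses and fair bits are independent. Then Eq.~(\ref{e:main}) holds with $\Delta$ given by Eq.~(\ref{e:hall}).
\end{theorem}

Lengths, angles and correlations of the embeddings have dropped out, and only the integers $\dim\sum_{i\in S}V_i$ remain. One may think of object $i$ as asking for $J_i$ dimensions of its own span. Up to a factor of two, the mean fraction of dichotomies that cannot be realized is the probability that some group of objects asks for more dimensions than it spans.

\section{General position and capacity}

In the setting of either theorem, we say that the embeddings are in \emph{general position} if $\Delta=(\sum_iJ_i-n)_+$ almost surely. For uniform poses this holds whenever
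\begin{equation}\label{e:gp}
\dim\sum_{i\in S}V_i=\min\Big(n,\sum_{i\in S}k_i\Big)\qquad\text{for all }S,
\end{equation}
which is Cover's condition when all $k_i=1$. In both settings it holds for Lebesgue-almost all embeddings. For balanced ensembles this follows from Fubini's theorem, because almost every $M$ has maximal rank on a given subspace.

In general position, write $\sum_iJ_i=Z+b_1$ with $Z=\sum_i\ell_i+\sum_{i\ge2}b_i$, and average $(-1)^\Delta$ over $b_1$ first. The result is $1$ if $Z\le n-1$ and $0$ otherwise. Hence $c=\Prob(Z\le n-1)$, and averaging over the remaining bits produces Cover's number (\ref{e:cover}).

Moreover, a realizable dichotomy stays realizable under small changes of the embeddings. Approximating arbitrary embeddings by ones in general position, Fatou's lemma shows that general position gives the largest mean count.

\begin{theorem}\label{t:general}
In the setting of Theorem~\ref{t:balanced} or Theorem~\ref{t:uniform}, all embeddings in general position have the same mean number of realizable dichotomies,
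\begin{equation}\label{e:count}
C_{n,p}=\E\,C^{(1)}_{\,n-\ell_1-\dots-\ell_p,\;p}\,.
\end{equation}
For all other embeddings, $C\le C_{n,p}$.
\end{theorem}

On average, then, an extended object counts as one point and removes $\ell$ dimensions from the classifier. For identically distributed objects, adding one object adds an independent copy of $\ell+b$ to $Z$. This gives the recursion
\begin{equation}\label{e:rec}
C_{n,p+1}=\sum_{l=0}^k\theta(l)\,C_{n-l,p},\qquad\theta(l)=\Prob(\ell=l)+\Prob(\ell=l-1),
\end{equation}
with $C_{n,1}=2(1-\gamma_n)$ for $n\ge1$ and $C_{n,p}=0$ for $n\le0$.

For a fixed ensemble, the law of large numbers shows that $c$ tends to $1$ or $0$ as $p/n\to\alpha$, according as $\alpha$ is below or above
\begin{equation}\label{e:cap}
\alpha_{\rm c}=\Big(\frac12+\sum_{j=1}^{k-1}\gamma_j\Big)^{-1}.
\end{equation}
A fraction lies in $[0,1]$, so both limits also hold in probability over the poses. The Berry--Esseen theorem gives the crossover,
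\begin{equation}
c=\Phi\left(\frac{n-p/\alpha_{\rm c}}{\sqrt{p\,(\operatorname{Var}\ell+1/4)}}\right)+O(p^{-1/2}),
\end{equation}
where $\Phi$ is the normal distribution function. Note that $1/\alpha_{\rm c}=\E J$ is the statistical dimension $\E|\Pi_{K_1}g|^2$ of the shape \cite{almt}, in agreement with the zero-margin replica result for isotropic objects \cite{cls}.

Theorem~\ref{t:uniform} also locates the transition away from general position. Suppose that there is a fixed number of classes. Class $a$ contains a fixed fraction $f_a>0$ of the objects and has a fixed shape of statistical dimension $\delta_a$. Its embeddings are generic among the maps into a subspace $U_a$, and the $U_a$ may overlap in any way. By Eq.~(\ref{e:rado}), $\Delta=0$ exactly when, for every set $I$ of classes, the $J_i$ of those classes add up to at most $\dim\sum_{a\in I}U_a$. The bounds in Eq.~(\ref{e:main}) and the law of large numbers then place the transition, to leading order, at
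\begin{equation}
p_{\rm c}=\min_{I\neq\emptyset}\ \frac{\dim\sum_{a\in I}U_a}{\sum_{a\in I}f_a\delta_a}.
\end{equation}

\section{Other ensembles (a converse)}

Could a different ensemble obey a different distribution-free law, perhaps only in the limit of large $n$? Let the $K_i$ be independent copies of an arbitrary symmetric random shape in $\R^k$.

Suppose that, for some $n$ and $p$, the mean count is the same for almost all embeddings. Then it equals its average over Gaussian matrices $M_i$. Such a matrix has the law of $M_iO_i$ with $O_i$ uniform. Applying Theorem~\ref{t:general} conditionally on the $K_i$ and $M_i$, we find that the count is (\ref{e:count}). No other exact formula is possible.

Suppose instead that the count is not almost everywhere constant for $q$ objects in dimension $n_0$. Regard $D=K_1\times\dots\times K_q$ as a single shape in $\R^m$, with $m=kq$, and call it a block. For vectors $e_1,\dots,e_m\in\R^m$ put
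\begin{equation}
L_j=\{e_1,\dots,e_j\}^\perp,\qquad G_j(e_1,\dots,e_j)=\Prob\big(D\cap L_j\ne\{0\}\big).
\end{equation}
By Eq.~(\ref{e:gordan}), $n_0<m$ and $G_{n_0}$ is not almost everywhere constant.

It follows that $\mu(e)=\sum_{j=1}^{m-1}G_j$ is not almost everywhere constant either. Indeed, exchanging $e_j$ and $e_{j+1}$ affects only the $j$th term of the sum. If the sum were constant, $G_j$ would not depend on its last argument. Being symmetric, it would not depend on any argument.

The next lemma, proved in Appendix~\ref{a:flag}, turns this into a difference in capacity.

\begin{lemma}\label{l:flag}
For almost every basis $e$ of $\R^m$ the following holds. Let $\lambda_1,\lambda_2,\dots$ be independent nonnegative integers with $\Prob(\lambda_i\ge j)=G_j(e_1,\dots,e_j)$. For all $n$, $r$ and $\eta>0$, there is a nonempty open set of embeddings of $r$ independent blocks in $\R^n$ on which
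\[
\Big|\,c-2^{-r}\,\E\,C^{(1)}_{\,n-\lambda_1-\dots-\lambda_r,\;r}\Big|<\eta .
\]
\end{lemma}

An embedding of $r$ blocks is an embedding of $p=qr$ objects, and by Eq.~(\ref{e:gordan}) the fraction $c$ is the same in the two descriptions. As in the derivation of Eq.~(\ref{e:cap}), the expression in the lemma drops from $1$ to $0$ at the load $p/n=q/(\frac12+\mu(e))$. We choose two bases with different values of $\mu$ and take $\eta=1/n$.

\begin{theorem}\label{t:alternative}
For independent copies of any symmetric random shape, exactly one of the following holds.
\begin{itemize}
\item[(A)] For all $n$ and $p$, the mean count equals (\ref{e:count}) for almost all embeddings.
\item[(B)] There are an integer $q$ and a nonempty open interval of loads $\alpha$ with the following property. For $p=q\lfloor\alpha n/q\rfloor$ there are two sequences of nonempty open sets of embeddings such that, as $n\to\infty$, $c\to1$ on the first and $c\to0$ on the second.
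\end{itemize}
\end{theorem}

When there are finitely many poses, the alternative can be decided by looking at a single object.

\begin{theorem}\label{t:finite}
Let the symmetric random shape $K_1\subset\R^k$ take finitely many values, all polyhedral. The following are equivalent.
\begin{itemize}
\item[(i)] Alternative (A) holds.
\item[(ii)] For each $j$, $\Prob(K_1\cap L\ne\{0\})$ is the same for almost all subspaces $L$ of codimension $j$.
\item[(iii)] The function $x\mapsto\Prob(x\in K_1)$ is a finite linear combination of indicator functions of linear subspaces.
\item[(iv)] The ensemble is balanced.
\end{itemize}
\end{theorem}

Here (iv)$\Rightarrow$(i) is Theorem~\ref{t:general}, and (i)$\Rightarrow$(ii) is the case $p=1$, $n=j$. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are proved in Appendix~\ref{a:finite}.

For example, a uniformly chosen chamber of an essential central hyperplane arrangement satisfies (ii), by Zaslavsky's theorem. This accounts for the known results on points and on random walks \cite{kvz}. A planar sector rotated by the multiples of $\pi/s$ satisfies (ii) exactly when its opening is a multiple of $\pi/s$. At the other extreme, take a polyhedral shape in a single pose, up to sign. A function as in (iii) is almost everywhere constant on the span of the shape, which forces the shape to be a half-line. Without an average over poses, Cover's points are thus the only case.

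\section{Discussion}

Equation~(\ref{e:rec}) has the form anticipated in Ref.~\cite{rcg}. The coefficients used there are generated by $(1+z)\prod_{l=2}^k[\tilde\Psi_l+(1-\tilde\Psi_l)z]$, where the $\tilde\Psi_l$ are conditional probabilities that a hyperplane does not cut the multiplet. The mean-field step thus treats the loss as a sum of independent bits with means $1-\tilde\Psi_l$. We examine four special cases.

(i) \emph{Doublets.} For two points at an angle $\vartheta<\pi$, the loss is a single bit with mean $\vartheta/\pi=1-\Psi_2$. Then $\theta=(\Psi_2,1,1-\Psi_2)$ and $C_{1,1}=2\Psi_2$. The doublet formula of Ref.~\cite{rcg} is therefore exact. It remains exact for any fixed planes in general position, provided that each doublet is uniformly rotated in its plane.

(ii) \emph{Nonlinear surfaces.} Let the stimuli $s_i$ be independent, with any laws that are invariant under planar rotations $T_\phi$. Let $f$ be any measurable feature map into $\mathbb C^m$ with $f(T_\phi s)=e^{id\phi}f(s)$ for an integer $d\ge1$. It could be a list of homogeneous holomorphic polynomials, or the channels of one angular frequency in a deep equivariant network. Ask a real linear readout of $f$ to give one label to all the stimuli $T_\phi s_i$ with $0\le\phi\le\vartheta$, where $d\vartheta<\pi$.

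We may replace each $s_i$ by an independently and uniformly rotated copy. Given the original stimuli, the objects are then sectors in uniform pose, embedded by $z\mapsto zf(s_i)$. If any $m$ or fewer of the vectors $f(s_i)$ are almost surely independent over $\mathbb C$, then Eq.~(\ref{e:gp}) holds. The doublet formula is then exact with $n=2m$ and $\Psi_2=1-d\vartheta/\pi$. Here all objects undergo the same transformations and the features can be far from Gaussian. This gives, for partial orbits of one frequency, a counterpart of the count for complete orbits in Ref.~\cite{farrell}.

(iii) \emph{Triplets.} Let the three points form a spherical triangle of perimeter $\mathcal P$ and area $\mathcal A$. A generic plane that cuts the triangle cuts two of its sides, so $\gamma_1=\mathcal P/2\pi$. A random line meets the triangle with probability $\gamma_2=\mathcal A/2\pi$. Hence
\begin{equation}
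\alpha_{\rm c}=\frac{2\pi}{\pi+\mathcal P+\mathcal A}.
\end{equation}
When all three overlaps equal $1/2$ this gives $0.9193$, against the mean-field value $12/13\approx0.9231$. The two are close, which is consistent with the numerical agreement reported in Ref.~\cite{rcg}. As the overlaps decrease to $-1/2$, the triangle fills a hemisphere and $\alpha_{\rm c}\to2/5$, the value for two-dimensional linear manifolds \cite{cls}. The discrepancy noticed in Ref.~\cite{rcg}, where this limit came out as $6/13$, is an effect of the mean-field step.

(iv) \emph{Margin.} Let the points $x_i$ be uniform on the unit sphere, and require $\sigma_iw\cdot x_i>\kappa>0$ with $|w|^2=n>\kappa^2$. This is the case $k=n$, $M_i=I$, with a circular cone whose half-angle has sine $\kappa/\sqrt n$. Equation~(\ref{e:count}) then expresses the probability that random caps have a common point, which was computed in another form in Ref.~\cite{bcl}. Let $\chi_j^2$ be the sum of the first $j$ of a sequence of squared standard Gaussians. For $1\le j<n$,
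\[
\gamma_j=\Prob\big(\chi^2_j\le\kappa^2\chi^2_n/n\big)\le\Prob(\chi^2_j\le2\kappa^2)+\Prob(\chi^2_n>2n).
\]
The last term is exponentially small in $n$. So $\operatorname{Var}\ell$ stays bounded, $\E\ell$ converges, and Chebyshev's inequality gives
\begin{equation}
\frac1{\alpha_{\rm c}(\kappa)}=\frac12+\sum_{j\ge1}\Prob(\chi_j^2\le\kappa^2)=\int_{-\kappa}^\infty(\kappa+y)^2\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy .
\end{equation}
For the last equality, regard both sides as functions of $t=\kappa^2$. Both equal $1/2$ at $t=0$, and both derivatives have Laplace transform $(1+\sqrt{1+2s})/2s$. This is Gardner's capacity \cite{gardner}, reached by counting as proposed in Ref.~\cite{rcg}.

Three limits of the results should be kept in mind. First, the exact formulas concern the mean over poses, and above the capacity the mean number need not be the typical one. Second, a uniform pose moves the centre of an object within its span, together with its axes. Models in which centres and axes have different statistics, such as those of Ref.~\cite{wakhloo}, are not covered by Theorem~\ref{t:uniform}. Third, we have shown that balance is necessary for alternative (A) only when there are finitely many polyhedral poses. Whether it is also necessary for continuous ensembles of polytopes remains open.

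\appendix

\section{Embeddings with separated scales}\label{a:flag}

We prove Lemma~\ref{l:flag}. Set $L_0=\R^m$, and for a shape $D$ let
\[
\lambda=\max\{j:D\cap L_j\neq\{0\}\}\in\{0,\dots,m-1\}.
\]
For a random block this variable has the law stated in the lemma. We need two properties.

First, for almost every basis, it holds almost surely that $u\mapsto e_j\cdot u$ takes both signs on $D\cap L_{j-1}$ for each $1\le j\le\lambda$. Otherwise this functional would have one sign on that cone and vanish at a nonzero point of it. Then $e_j$ or $-e_j$ would lie on the boundary of the polar cone of $D\cap L_{j-1}$. That boundary is a null set, and Fubini's theorem applies.

Second, since $D\cap L_{\lambda+1}=\{0\}$, separation gives a vector $a=\sum_{j\le\lambda+1}a_je_j$ that is strictly positive on $D\setminus\{0\}$. Evaluating it on $D\cap L_\lambda$ shows that $a_{\lambda+1}\neq0$, and that $s=\operatorname{sign}a_{\lambda+1}$ is the sign of $e_{\lambda+1}\cdot u$ at the nonzero points of that cone. By the symmetry of the ensemble, $s$ is a fair sign independent of $\lambda$.

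Fix vectors $x_{ij}\in\R^n$, with $i\le r$ and $j\le m$, any $n$ or fewer of which are independent. Let $\epsilon\downarrow0$ and $x'_{ij}\to x_{ij}$ along any sequence, and embed the blocks $D_i$ by
\begin{equation}\label{e:scales}
M_iu=\sum_{j=1}^m\epsilon^{j-1}(e_j\cdot u)\,x'_{ij}.
\end{equation}
We claim that, almost surely, the all-positive dichotomy is eventually realizable if the system
\begin{equation}\label{e:limit}
w\cdot x_{ij}=0\quad(j\le\lambda_i),\qquad s_i\,w\cdot x_{i,\lambda_i+1}>0\qquad(i=1,\dots,r)
\end{equation}
has a solution, and is eventually not realizable otherwise.

Suppose that $w$ solves (\ref{e:limit}). Since $w\ne0$, the vectors in the equalities number at most $n-1$ and are independent. Let $a_i=\sum_ja_{ij}e_j$ be the separating vector of $D_i$, and put $t_i=w\cdot x_{i,\lambda_i+1}/a_{i,\lambda_i+1}>0$. By independence there are vectors $w'\to w$ with
\[
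w'\cdot x'_{ij}=\epsilon^{\lambda_i+1-j}\,t_ia_{ij}\qquad(j\le\lambda_i).
\]
Then $\epsilon^{-\lambda_i}M_i^\top w'\to t_ia_i$, so $w'$ eventually realizes the dichotomy.

Conversely, suppose that unit vectors $w'$ realize it along a subsequence. Passing to a further subsequence, let $w'\to w$. For $u\in D_i\cap L_{j-1}$ we have $\epsilon^{1-j}M_iu\to(e_j\cdot u)x_{ij}$, and hence $(e_j\cdot u)\,w\cdot x_{ij}\ge0$. By the two properties above, $w$ satisfies (\ref{e:limit}) with weak inequalities. The vectors $x_{ij}$ orthogonal to $w$ number at most $n-1$ and are independent. A small change of $w$ therefore makes the inequalities strict and keeps the equalities. This proves the claim.

Let $\Lambda=\sum_i\lambda_i$. If $\Lambda\ge n$, the system (\ref{e:limit}) has no solution. Otherwise it is Cover's problem for $r$ points in general position in dimension $n-\Lambda$, with independent fair labels $s_i$. By dominated convergence,
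\[
c\to2^{-r}\,\E\,C^{(1)}_{n-\Lambda,\,r}.
\]
The sequence was arbitrary. So for some $\epsilon>0$ the error is below $\eta$ for all $x'$ in a neighbourhood of $x$. At fixed $\epsilon$, Eq.~(\ref{e:scales}) is a linear bijection between arrays $x'$ and embeddings, so this neighbourhood gives an open set of embeddings.

\section{Finite ensembles}\label{a:finite}

We use the Euler characteristic $\chi$ as a linear functional on the span of the indicator functions of compact convex sets \cite{kr}. It equals $1$ on each nonempty such set, and agrees with the topological Euler characteristic on finite unions of them.

\paragraph{Proof that (ii) implies (iii).}

Let $\Sigma$ be the boundary of the cube $[-1,1]^k$. For a finite linear combination $f$ of indicators of polyhedral cones, and a subspace $L$, put
\[
\hat f(L)=\chi\big(f\,\one_{L\cap\Sigma}\big).
\]
Call $f$ \emph{regular} if it is even and $\hat f$ is almost everywhere constant on the subspaces of each dimension. Regular functions form a vector space that contains the indicators of all subspaces. A shape meets $\Sigma$ in a contractible set, so for $f(x)=\Prob(x\in K_1)$ we have $\hat f(L)=\Prob(K_1\cap L\neq\{0\})$. By (ii), this $f$ is regular.

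We show that every regular $f$ is a combination of indicators of subspaces. Suppose that $f$ vanishes outside finitely many distinct subspaces $F_a$ of dimension $d$, and use induction on $d$. The case $d=0$ is clear. For $d\ge1$ it suffices to show that $f$ equals a constant $c_a$ almost everywhere on each $F_a$. Indeed, $f-\sum_ac_a\one_{F_a}$ is then regular and vanishes outside finitely many subspaces of dimension $d-1$.

Almost every $L$ of dimension $k-d+1$ meets the $F_a$ in distinct lines $\R y_a(L)$. Since $f$ is even, $\hat f(L)=2\sum_af(y_a(L))$. Thus
\begin{equation}\label{e:sum}
\sum_af\big(y_a(L)\big)\quad\text{is almost everywhere constant.}
\end{equation}
This settles $d=k$, where there is only one term. Evenness settles $d=1$. Let therefore $2\le d\le k-1$.

In each $F_a$ choose finitely many hyperplanes, called walls, outside which the restriction of $f$ to $F_a$ is locally constant. Fix a wall $W$, and a nonzero point $x\in W$ that lies on no other wall. For each $a$ with $F_a\supset W$, choose a unit vector $\nu_a\in F_a\cap W^\perp$. Define the jump
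\[
\beta_a=f(x+t\nu_a)-f(x-t\nu_a)\qquad(t>0\text{ small}).
\]
We will show that every $\beta_a$ vanishes.

Choose a subspace $H$ of dimension $k-d$ that is complementary to every $F_a$, and to $W'+\R x$ for every wall $W'\neq W$. Almost every $H$ has these properties. Let $\zeta\in W^\perp$ be a unit normal to the hyperplane $W+H$, and put
\[
L_t=H+\R(x+t\zeta).
\]
As $y_a(L_t)$ we may take the projection of $x+t\zeta$ onto $F_a$ along $H$.

If $F_a$ does not contain $W$, then $y_a(L_0)$ lies on no wall of $F_a$, and $f(y_a(L_t))$ is constant for small $t$. If $F_a\supset W$, then $\zeta\cdot\nu_a\ne0$, the point $y_a(L_t)$ tends to $x$ as $t\to0$, and
\[
y_a(L_t)\in W+\frac{t}{\zeta\cdot\nu_a}\,\nu_a .
\]
For small $t\ne0$, the sum in (\ref{e:sum}) is locally constant around $L_t$, so it takes its almost-everywhere value there. Comparing the two signs of $t$ gives
\begin{equation}\label{e:jumps}
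\sum_{a:\,F_a\supset W}\beta_a\operatorname{sign}(\zeta\cdot\nu_a)=0 .
\end{equation}

As $H$ varies, Eq.~(\ref{e:jumps}) holds for a dense set of unit vectors $\zeta\in W^\perp$. The lines $\R\nu_a$ are distinct, so we can move $\zeta$ across one hyperplane $\nu_a^\perp$ without crossing any other. This gives $\beta_a=0$.

Thus $f$ has the same value on any two adjacent chambers of the walls of $F_a$. Any two chambers are joined by a chain of adjacent ones, so $f$ is almost everywhere constant on $F_a$. This completes the induction.

\paragraph{Proof that (iii) implies (iv).}

Write $\Prob(x\in K_1)=\sum_Lc_L\one_L(x)$, with finitely many nonzero coefficients. Fix orthogonal vectors $x$ and $\xi$, and consider the compact convex set
\[
B=\{u:|u-x|\le\rho,\ \xi\cdot u=\eta\}.
\]
For any finite family of closed convex cones $D$, we can choose first $\rho>0$ and then $\eta>0$ so small that
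\[
\one\{x\in D,\ \xi\in D^\circ\}=\one_D(x)-\chi(\one_D\one_B).
\]
Indeed, $D$ misses $B$ if $x\notin D$ or if $\xi\in D^\circ$. In the remaining case, $x\in D$ and some $u\in D$ has $\xi\cdot u>0$, so $x+\eta u/(\xi\cdot u)\in D\cap B$.

The right-hand side is linear in $\one_D$. Applying the identity to the values of $K_1$ and to the subspaces $L$ gives
\begin{equation}\label{e:local}
\Prob(x\in K_1,\ \xi\in K_1^\circ)=\sum_Lc_L\,\one\{x\in L,\ \xi\perp L\}.
\end{equation}

Now fix a subspace $A$, and let $x$ and $\xi$ be the components of $g$ in $A$ and $A^\perp$. Let $L$ be any given subspace. For almost every $g$, the conditions $x\in L$ and $\xi\perp L$ imply $A\subset L$ and $L\subset A$. So the right-hand side of Eq.~(\ref{e:local}) equals $c_A$ for almost every $g$.

The event on the left says that $\Pi_{K_1}g=x$. It holds whenever $A(K_1,g)=A$. Conversely, it implies that the anchor space contains $x$ and is orthogonal to $\xi$. There are finitely many possible anchor spaces, so for almost every $g$ this forces $A(K_1,g)=A$. Therefore
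\[
\Prob\big(A(K_1,g)=A\big)=c_A\qquad\text{for almost every }g,
\]
and the ensemble is balanced.

\begin{thebibliography}{99}

\bibitem{cover} T. M. Cover, IEEE Trans. Electron. Comput. \textbf{EC-14}, 326 (1965).

\bibitem{cls} S. Chung, D. D. Lee, and H. Sompolinsky, Phys. Rev. X \textbf{8}, 031003 (2018).

\bibitem{rcg} P. Rotondo, M. Cosentino Lagomarsino, and M. Gherardi, \emph{Counting the learnable functions of structured data}, arXiv:1903.12021.

\bibitem{beyond} P. Rotondo, M. Pastore, and M. Gherardi, \emph{Beyond the storage capacity: data driven satisfiability transition}, arXiv:2005.09992.

\bibitem{slt} M. Pastore, P. Rotondo, V. Erba, and M. Gherardi, \emph{Statistical learning theory of structured data}, arXiv:2005.10002.

\bibitem{wakhloo} A. J. Wakhloo, T. J. Sussman, and S. Chung, \emph{Linear classification of neural manifolds with correlated variability}, arXiv:2211.14961.

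\bibitem{winder} R. O. Winder, SIAM J. Appl. Math. \textbf{14}, 811 (1966).

\bibitem{zaslavsky} T. Zaslavsky, \emph{Facing up to arrangements}, Mem. Amer. Math. Soc., No.~154 (1975).

\bibitem{haberle} K. H\"aberle and H. B\"olcskei, \emph{Function-counting theory for low-dimensional data structures}, arXiv:2607.01010.

\bibitem{farrell} M. Farrell, B. Bordelon, S. Trivedi, and C. Pehlevan, \emph{Capacity of group-invariant linear readouts from equivariant representations}, arXiv:2110.07472.

\bibitem{kvz} Z. Kabluchko, V. Vysotsky, and D. Zaporozhets, Geom. Funct. Anal. \textbf{27}, 880 (2017); Adv. Math. \textbf{320}, 595 (2017).

\bibitem{almt} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, Inf. Inference \textbf{3}, 224 (2014).

\bibitem{al} D. Amelunxen and M. Lotz, Discrete Comput. Geom. \textbf{58}, 371 (2017).

\bibitem{slatton} W. Slatton, C.-N. Chou, and S. Chung, \emph{Linear readout of neural manifolds with continuous variables}, arXiv:2603.10956.

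\bibitem{amelunxen} D. Amelunxen, \emph{Measures on polyhedral cones: characterizations and kinematic formulas}, arXiv:1412.1569.

\bibitem{ks} C. J. Klivans and E. Swartz, Discrete Comput. Geom. \textbf{46}, 417 (2011).

\bibitem{kab} Z. Kabluchko, \emph{An identity for the coefficients of characteristic polynomials of hyperplane arrangements}, Discrete Comput. Geom. \textbf{70} (2023).

\bibitem{stw} H. Samelson, R. M. Thrall, and O. Wesler, Proc. Amer. Math. Soc. \textbf{9}, 805 (1958).

\bibitem{rado} R. Rado, Quart. J. Math. \textbf{13}, 83 (1942); J. Oxley, \emph{Matroid Theory}, 2nd ed. (Oxford University Press, 2011), Sec.~11.2.

\bibitem{bcl} P. B\"urgisser, F. Cucker, and M. Lotz, Ann. Probab. \textbf{38}, 570 (2010).

\bibitem{gardner} E. Gardner, J. Phys. A \textbf{21}, 257 (1988).

\bibitem{kr} D. A. Klain and G.-C. Rota, \emph{Introduction to Geometric Probability} (Cambridge University Press, 1997), Chap.~5.

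\end{thebibliography}

\end{document}
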